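# A SHORT CONVERGENCE PROOF FOR THE PROXIMALLY REGULARIZED STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Iusem and Svaiter studied the steepest descent method with a quadratic term added to its line searches, the weight of this term staying between two positive constants. They proved that the iterates converge to a minimizer if the objective is continuously differentiable and pseudo-convex on $\mathbf R^n$ and attains its minimum. We deduce this theorem from a single inequality, without quasi-Fejér convergence, summability of the squared steps, or the first order condition of the line search. The same inequality shows that continuity of the gradient can be dropped from the hypotheses.

## 1. INTRODUCTION

The classical analysis of the steepest descent method relies on a bounded level set, and its conclusion concerns only the cluster points of the iterates. Iusem and Svaiter [6] overcame both limitations by penalizing the squared length of the step in each line search, with weights bounded above and away from zero. For a continuously differentiable pseudo-convex function $f$ that has a minimizer, they showed that the whole sequence of iterates $\{x^k\}$ converges to a minimizer.

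Their proof has three parts. First, the series $\sum\|x^{k+1}-x^k\|^2$ is shown to converge. Next, the first order condition of the line search gives an identity between consecutive gradients, which implies that cluster points are stationary because the steps tend to zero. Finally, the squared distance to a minimizer is shown to decrease up to summable errors (quasi-Fejér convergence), and a lemma based on the tails of the error series leads from a subsequence to the whole sequence.

Related results were obtained for inexact line searches by Burachik, Graña Drummond, Iusem and Svaiter [3], and for quasi-convex objectives by Kiwiel and Murty [7]. An extension to Riemannian manifolds, which includes the regularized search, appears in [9]. As far as we know, the existing proofs that cover the theorem of [6] all go through a summable error estimate. So do recent analyses of other methods for pseudo-convex objectives [4, 11].

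We argue instead with the function
$$V_z(x)=f(x)-f(z)+a\|x-z\|^2,\tag{1}$$
where $z$ is a minimizer of $f$ and $a>0$ is a lower bound for the weights. This function has bounded level sets and vanishes only at $z$. The proof rests on one observation: *at each iteration, $V_z$ decreases at least as much as the minimand of the line search does.* Boundedness, optimality of a cluster point and convergence are all read off from this inequality.

The ingredients have precedents. The distance estimate (7) below is taken from the proof of [6, Proposition 5]. Choosing a cluster point as the reference point is the usual last step of a Fejér-type argument, and absorbing errors into a monotone quantity is an old device (see e.g. [10]). Weighted sums of an optimality gap and a squared distance are standard Lyapunov functions in convex optimization [1]. In particular, Malitsky and Mishchenko [8] use such an energy to prove convergence of an adaptive gradient method for convex functions with locally Lipschitz gradient. Testing a cluster point with a fixed trial step is a classical argument for exact line searches (cf. [5]). Our contribution is to combine these ideas in one inequality, which replaces all three parts of the original proof.

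## 2. CONVERGENCE OF THE REGULARIZED METHOD

Throughout, $f:\mathbf R^n\to\mathbf R$ attains its minimum and is *pseudo-convex*, that is, it is differentiable and
$$(y-x)^t\nabla f(x)\ge0\quad\Longrightarrow\quad f(y)\ge f(x).\tag{2}$$
In particular, $x$ is a minimizer if and only if $\nabla f(x)=0$. The norm is Euclidean. Given numbers $\lambda_k$ with $0<a\le\lambda_k\le b<\infty$ for all $k$, the method of [6] is as follows.

*Initialization:* choose any $x^0\in\mathbf R^n$.

*Iterative step:* put $g^k=\nabla f(x^k)$, let $\alpha_k$ be any minimizer over $\alpha\ge0$ of
$$\varphi_k(\alpha)=f(x^k-\alpha g^k)+\lambda_k\alpha^2\|g^k\|^2,\tag{3}$$
and set
$$x^{k+1}=x^k-\alpha_kg^k.\tag{4}$$

Since $f$ is bounded below, the continuous function $\varphi_k$ either tends to $+\infty$ with $\alpha$ (if $g^k\neq0$) or is constant (if $g^k=0$), so $\alpha_k$ exists. Minimizing over $\alpha>0$ would give the same iterates, because $\varphi_k'(0)=-\|g^k\|^2$.

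**PROPOSITION 1:** *Let $z$ be a minimizer of $f$ and define $V_z$ by (1). Then, for all $k$ and all $\alpha\ge0$,*
$$V_z(x^{k+1})-V_z(x^k)\le f(x^k-\alpha g^k)-f(x^k)+b\,\alpha^2\|g^k\|^2.\tag{5}$$

*Proof:* We have
$$(z-x^k)^tg^k\le0.\tag{6}$$
Indeed, either $f(z)<f(x^k)$ and (2) applies, or $x^k$ is a minimizer and $g^k=0$. By (4) and (6),
$$\|x^{k+1}-z\|^2-\|x^k-z\|^2=\alpha_k^2\|g^k\|^2+2\alpha_k(z-x^k)^tg^k\le\alpha_k^2\|g^k\|^2.\tag{7}$$
Using (7) with $a\le\lambda_k$, and then the choice of $\alpha_k$, we get
$$V_z(x^{k+1})-V_z(x^k)\le\varphi_k(\alpha_k)-f(x^k)\le\varphi_k(\alpha)-f(x^k).$$
Since $\lambda_k\le b$, this gives (5). ∎

**THEOREM 1** (Iusem and Svaiter [6]): *Let $f$ be continuously differentiable and pseudo-convex, and suppose that it attains its minimum on $\mathbf R^n$. If $0<a\le\lambda_k\le b$ for all $k$, then every sequence generated by (3), (4) converges to a minimizer of $f$.*

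*Proof:* Taking $\alpha=0$ in (5) shows that $\{V_z(x^k)\}$ is nonincreasing for every minimizer $z$. Fix one such $z$. Since $V_z(x^k)\ge a\|x^k-z\|^2$, the sequence $\{V_z(x^k)\}$ converges and $\{x^k\}$ is bounded. Let $\bar x$ be the limit of a convergent subsequence of $\{x^k\}$, and put $\bar g=\nabla f(\bar x)$.

Fix $\alpha>0$ and pass to the limit in (5) along this subsequence. The left side tends to $0$, and $f$ and $\nabla f$ are continuous, so
$$0\le f(\bar x-\alpha\bar g)-f(\bar x)+b\,\alpha^2\|\bar g\|^2.$$
Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $0\le-\|\bar g\|^2$. Hence $\bar g=0$, and $\bar x$ is a minimizer.

We may therefore take $z=\bar x$. The nonincreasing sequence $\{V_{\bar x}(x^k)\}$ tends to $V_{\bar x}(\bar x)=0$ along the subsequence, so it tends to $0$. Thus $a\|x^k-\bar x\|^2\le V_{\bar x}(x^k)\to0$. ∎

## 3. FINAL REMARKS

Besides elementary properties of the derivative, the proof uses only the convergence of bounded monotone sequences and the Bolzano–Weierstrass theorem. No series is formed, and we never need to show that $x^{k+1}-x^k\to0$, or even that $\{f(x^k)\}$ decreases.

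Nor do we compare gradients at consecutive iterates. As a result, a few more lines remove the continuity of $\nabla f$, which is a standing assumption in [6]. The idea is to take limits of the directions of the gradients. It is related to the continuity properties of normal cones to level sets studied by Borde and Crouzeix [2].

**PROPOSITION 2:** *Theorem 1 remains true if continuous differentiability of $f$ is weakened to differentiability, the other hypotheses being unchanged.*

*Proof:* Continuity of $\nabla f$ was used only to show that $\bar g=0$, so it suffices to redo that step. If some $g^k$ vanishes, the sequence stays at the minimizer $x^k$ and we are done. Otherwise, refine the subsequence so that $g^k/\|g^k\|$ converges along it to a unit vector $u$. For fixed $s>0$, take $\alpha=s/\|g^k\|$ in (5) and pass to the limit:
$$0\le f(\bar x-su)-f(\bar x)+bs^2.$$
Dividing by $s$ and letting $s\downarrow0$ gives $u^t\bar g\le0$.

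Put $d=u-\bar g$. Then $d^tu\ge1$, so $d^tg^k>0$ for all large $k$ in the subsequence. For these $k$ and every $s>0$, (2) gives $f(x^k+sd)\ge f(x^k)$. In the limit, $f(\bar x+sd)\ge f(\bar x)$ for every $s>0$. Consequently
$$0\le d^t\bar g=u^t\bar g-\|\bar g\|^2\le-\|\bar g\|^2,$$
and $\bar g=0$. ∎

Proposition 2 covers functions that Theorem 1 does not. Let $h(t)=4t+t^2\sin(1/t)$ for $t\neq0$, and $h(0)=0$. Then $h'\ge1$ everywhere, and $h'$ is discontinuous at $0$. The function $f=(h-1)^2$ has a unique zero, with $f'<0$ to its left and $f'>0$ to its right. It is therefore pseudo-convex and attains its minimum, but $f'=2(h-1)h'$ is discontinuous at $0$.
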